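# The Exponential Price of Top-Down Variance-Based k-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Inaba, Katoh and Imai proposed to solve large variance-based clustering problems by applying a 2-clustering algorithm recursively. We determine what this approach can achieve in the worst case when every split is solved exactly. More generally, we let each split be an optimum $b$-clustering for the sum of squared errors, where $2\le b\le k$.

For multisets in any dimension $d\ge2$ and any constant $C\ge 1$, the number of clusters needed to come within a factor $C$ of the optimum $k$-clustering is

$$b^{\Theta(k/b)}.$$

For recursive 2-clustering (bisecting $k$-means), this is $2^{\Theta(k)}$. The lower bound holds for every order of splitting. It is attained in the plane using very large multiplicities, and in dimension $O(k)$ without multiplicities. The upper bound says that, in every dimension, $O(k/b)$ levels of splitting give a clustering at least as good as the optimum $k$-clustering.

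## 1 Introduction

Let $S$ be a finite multiset in $\mathbb R^d$, such as the colors of the pixels of an image. For nonempty $U\subseteq S$, let $\bar x(U)$ be its centroid and put

$$V(U)=\sum_{x\in U}\|x-\bar x(U)\|^2 .$$

This is the criterion $\mathrm{Var}^1$ of Inaba, Katoh and Imai [5]. The *cost* of a clustering is the sum of $V$ over its clusters. We write $\mathrm{OPT}_k(S)$ for the least cost with at most $k$ clusters.

**Motivation for the top-down approach:** An optimum $k$-clustering of $n$ points can be found in $O(n^{dk+1})$ time [5]. Bai, Fomin and Xu [2] recently gave evidence that an exponent linear in $k$ is necessary for $d\ge3$. For large $k$, the concluding section of [5] recommends applying its approximate 2-clustering algorithm recursively. The same paper points out that earlier top-down color quantizers, such as [13], have no performance guarantee.

The splitting step cannot be made more accurate than an exact solution, although it can be widened from 2 to $b$ clusters. We grant both improvements and ask what guarantee results.

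**Definition of the top-down clustering:** A *$b$-splitting tree* has root $S$. If a node has more than $b$ distinct points, its children are the clusters of an optimum $b$-clustering of it, with ties broken arbitrarily. Otherwise its children are its groups of coincident points. A single such group is its own only child, so every level partitions $S$.

A *tree clustering* is a partition of $S$ into nodes. Any order of splitting, followed by any pruning, produces a tree clustering. The *gain* of a node $P$ is $g(P)=V(P)-\mathrm{OPT}_b(P)$. The *greedy order* always splits a current cluster of largest gain.

Let $K_d(b,k,C)$ be the least $K$ such that, for every multiset in $\mathbb R^d$ and all tie-breaking, the greedy order reaches cost at most $C\cdot\mathrm{OPT}_k$ with at most $K$ clusters.

**Previous results on hierarchical clustering:** The top-down method is also known as tree-structured vector quantization [10] and, for $b=2$, as bisecting $k$-means [11]. The closest analyses we know are those of Dasgupta and Freund [3] and of Verma, Kpotufe and Dasgupta [12]. They bound the decay of the error in partition trees in terms of an intrinsic dimension, rather than in terms of $\mathrm{OPT}_k$. Moseley and Wang [9, 14] study bisecting $k$-means under objectives defined on the whole hierarchy. Großwendt, Röglin and Schmidt [4] compare Ward's bottom-up method with $\mathrm{OPT}_k$.

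Two results suggest that a few extra clusters might suffice. Every input has a hierarchy that is a constant-factor approximation for all $k$ simultaneously [8]. Also, $O(k)$ adaptively sampled centers give a constant-factor approximation with constant probability [1].

**Our results:** For $d\ge2$, $2\le b\le k$ and $C\ge1$, we prove

$$b^{k/(16bC)}\ \le\ K_d(b,k,C)\ \le\ b^{O(k/b)},$$

where the hidden constant is absolute. Thus, in the worst case, $K$ clusters obtained by exact bisection are worth only $\Theta(\log K)$ optimally chosen ones. For constant $C$, no fixed branching factor avoids the exponential loss.

Section 2 gives the examples. In each of them, the tree stays far from optimum until its number of clusters exceeds half the number of distinct points. Section 3 proves the upper bound, with no assumption on dimension, separation, balance or multiplicities.

## 2 Lower bounds for exact splitting

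We use throughout the identity

$$\sum_{x\in U}\|x-z\|^2=V(U)+|U|\,\|\bar x(U)-z\|^2. \tag{1}$$

We also use the Voronoi property [5, Theorem 1]: in an optimum clustering, each point is at least as close to its own centroid as to any other.

If there are more than $b$ distinct points, an optimum $b$-clustering has $b$ distinct centroids, since otherwise a spare center would reduce the cost. It also keeps coincident points together. Otherwise, moving a copy between two clusters that share the point would preserve the cost at the old centers, and recentering would reduce it.

Both examples rest on the same idea. The error between the $k$ intended clusters is spread so thinly that one split removes only about a fraction $b/k$ of it. A slightly better split is offered which cuts through every intended cluster, and this is repeated $T$ times. In high dimension the construction is short.

**Theorem 1** *Let $b,k\ge2$ and $T\ge1$. There is a set of $n=kb^T$ distinct points in $\mathbb R^{k+bT}$ for which every tree clustering with at most $n/2$ clusters has cost at least $\frac{k}{4bT}\mathrm{OPT}_k$.*

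**Proof:** Let $e_j$ and $f_i$ be the unit vectors of $\mathbb R^k$ and $\mathbb R^b$, and let $\sigma^2=2b/k$. Take all points $(e_j,\sigma f_{i_1},\dots,\sigma f_{i_T})$. Grouping them by $j$ gives $\mathrm{OPT}_k\le 2(b-1)Tn/k$.

Let $P$ be obtained by fixing some, but not all, of the indices $i_t$, and give $P$ the uniform distribution. A $b$-clustering of $P$ reduces the cost by $|P|\sum_\varphi\|\mathrm E[\varphi x]\|^2$. Here $\varphi$ ranges over an orthonormal basis of the $(b-1)$-dimensional space of mean-zero functions constant on the clusters.

Put $\varphi_0=\mathrm E[\varphi\mid j]$, and $\varphi_t=\mathrm E[\varphi\mid i_t]$ for each free index $i_t$. These are projections of $\varphi$ onto mutually orthogonal spaces, so

$$\|\mathrm E[\varphi x]\|^2=\frac1k\mathrm E[\varphi_0^2]+\frac2k\sum_{t\ge 1}\mathrm E[\varphi_t^2]\le\frac2k .$$

Equality holds exactly when $\varphi=\sum_{t\ge1}\varphi_t$, and splitting by one free $i_t$ attains it for the whole basis.

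Hence every cluster indicator of an optimum split is a sum of functions of single indices $i_t$. A sum with at least two nonconstant terms takes at least three values, so each indicator depends on one index. Since the clusters are disjoint, this index is the same for all of them. The first $T$ levels therefore fix the indices $i_t$ one at a time.

A node $P$ of depth less than $T$ has $V(P)\ge|P|(1-1/k+2/k)$. Any other node has $V(P)=|P|-1$. Thus $K$ nodes partitioning $S$ cost at least $n-K$, and the theorem follows. $\square$

In the plane, we replace the orthogonal directions by widely separated scales. Let $M=b^T$, and let $\lambda$ be a large integer. In the rest of this section, $o(\cdot)$ refers to $\lambda\to\infty$ with $b,k,T$ fixed.

There is a point $p_{ij}$ for each *column* $0\le i<M$ and *row* $0\le j<k$. The points of row 0 are called *base points*. Let $\nu(i)$ be the largest $\nu\le T$ such that $b^\nu$ divides $i$. Each point has a *rank* $r$ and an *energy* $E$:

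$$(r,E)=\begin{cases}(i,\ 4b^{\nu(i)+1})&\text{if } j=0,\\ (M+j,\ 1)&\text{if } j\ge1.\end{cases}$$

Its weight is $E\lambda^{-2r}$. Multiplying all weights by $\lambda^{2(M+k)}$ turns them into integer multiplicities and changes no cost ratio. The positions are

$$p_{ij}=(\lambda^i,\ y_j-m_i),\qquad y_0=0,\quad y_j=\lambda^{M+j}\ \ (j\ge1),$$

where $m_i$ is the weighted mean of the $y_j$ in column $i$. Thus every column has its centroid on the horizontal axis. This exact balance will keep the distant rows from tilting the splits.

Since $m_i=O(\lambda^{2i-M-1})=o(\lambda^i)$, a point of rank $r$ equals $\lambda^r(u+o(1))$. Here $u=(1,0)$ for base points and $u=(0,1)$ for the others.

The *head* of a set $U$ of these weighted points consists of its points of least rank $r$. It is a single base point or a part of one row $j\ge1$. Write $E(U)$ for the total energy of $U$. The head dominates both the total weight and the weighted sum of $U$, and each point contributes $E+o(1)$ to the weighted sum of squared norms. Therefore, with $u$ the direction of the head,

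$$\bar x(U)=\lambda^r(u+o(1)),\qquad V(U)=E(U)-E(\mathrm{head}\,U)+o(1). \tag{2}$$

A *block of height $t$* is the union of the columns $hb^t\le i<(h+1)b^t$, for an integer $h$.

**Lemma 1** *For large $\lambda$ and $1\le t\le T$, the unique optimum $b$-clustering of a block of height $t$ consists of its $b$ blocks of height $t-1$.*

**Proof:** Let these blocks be $B_0,\dots,B_{b-1}$, with first columns $i_0<\dots<i_{b-1}$. There are finitely many clusterings. By (2), for large $\lambda$ an optimum one maximizes the total energy of its heads.

The point $p_{i_0,0}$ is always a head. Each $p_{i_s,0}$ with $s\ge1$ has energy $4b^t$. Every other possible head has energy at most $\max(4b^{t-1},b^t)<4b^t$. So an optimum clustering has clusters $U_0,\dots,U_{b-1}$ with heads $p_{i_s,0}$, each of energy at least $4b^t$. Their centroids are

$$c_s=(\xi_s,\eta_s)=\lambda^{i_s}\bigl((1,0)+o(1)\bigr).$$

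Call a point *misplaced* if it lies in $B_s\cap U_{s'}$ with $s\ne s'$. Suppose there is one, and choose $p=(\lambda^i,y)$ of least rank $r$ among them. Let $m=\max(i_s,i_{s'})$. We have

$$\|p-c_{s'}\|^2-\|p-c_s\|^2=(\xi_s-\xi_{s'})(2\lambda^i-\xi_s-\xi_{s'})+(\eta_s-\eta_{s'})(2y-\eta_s-\eta_{s'}). \tag{3}$$

If $s'<s$ then $i\ge m$, and if $s'>s$ then $i<m$. In both cases, the first term of (3) is at least $(1-o(1))\lambda^{m+\max(i,m)}$.

If $p$ is a base point, then $y=o(\lambda^i)$, and the second term is $o(\lambda^{m+\max(i,m)})$.

Otherwise, recall that the weighted sum of second coordinates over each $B_a$ is zero. The set $U_a$ differs from $B_a$ only in points of rank at least $r$, and at most $b^t$ of these have rank $r$. Hence

$$|\eta_a|\le\frac{(b^t+o(1))\lambda^{-r}}{4b^t\lambda^{-2i_a}}=\left(\tfrac14+o(1)\right)\lambda^{2i_a-r}.$$

As $y=(1+o(1))\lambda^r$, the second term has absolute value at most $(\frac12+o(1))\lambda^{2m}$.

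In either case (3) is positive, contradicting the Voronoi property. $\square$

**Theorem 2** *Let $b,k\ge2$ and $T\ge1$. There is a planar multiset with $kb^T$ distinct points for which every tree clustering with at most $kb^T/2$ clusters has cost greater than $\frac{k}{8bT}\mathrm{OPT}_k$.*

**Proof:** Cluster the points by rows. By (2), each row $j\ge1$ costs $o(1)$. Exactly $(b-1)b^{T-t}$ columns have $\nu(i)=t-1$, so

$$\mathrm{OPT}_k\le\sum_{t=1}^T(b-1)b^{T-t}\cdot4b^t+o(1)=4(b-1)TM+o(1).$$

By Lemma 1, every node is a block or a part of a column, so its head is a single point. All energies are at least 1. By (2), a tree clustering with $K\le kM/2$ clusters therefore costs at least $kM-K-o(1)\ge kM/2-o(1)$. The theorem follows for large $\lambda$. $\square$

## 3 A matching upper bound in every dimension

The ratio $V(S)/\mathrm{OPT}_k(S)$ is unbounded, so removing a fixed fraction of the cost at each level is not enough. Instead, we carry the optimum $k$-clustering down the tree and charge a price for each of its parts. We show that each split either reduces the error of the carried clustering or lowers the price paid for its parts.

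Pricing centers is the familiar Lagrangian device [6], and Lemma 3 is a swap argument of the kind used for local search [7].

**Lemma 2** *If $P$ is partitioned into $U_1,\dots,U_m$, then*

$$g(P)\ge\min\{1,(b-1)/m\}\Bigl(V(P)-\sum_jV(U_j)\Bigr).$$

**Proof:** By (1), the last factor equals $\sum_j|U_j|\|\bar x(U_j)-\bar x(P)\|^2$. Give their own centroids to the parts with the $\min(m,b-1)$ largest terms, and serve the remaining parts from $\bar x(P)$. $\square$

Fix a node $P$ with children $P_i$, of sizes $n_i$ and centroids $\mu_i$. The benefit of adding a finite set $Z$ of centers is

$$G(Z)=\sum_i\sum_{x\in P_i}\max\{0,\ \|x-\mu_i\|^2-\mathrm{dist}(x,Z)^2\}.$$

Define the *capacity* of $P$ as $\gamma=\gamma(P)=\sup_zG(\{z\})$. Since $G(Z)\le|Z|\gamma$,

$$\sum_iV(P_i)\le\sum_{x\in P}\mathrm{dist}(x,Z)^2+|Z|\,\gamma(P). \tag{4}$$

In Lemmas 3–5 we assume $\gamma>0$, so $P$ has exactly $b$ children. Put

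$$\Delta_{il}=\|\mu_i-\mu_l\|,\qquad \Delta_i=\min_{l\ne i}\Delta_{il},\qquad D_i=n_i\Delta_i^2,$$

and let $D$ be a median of $D_1,\dots,D_b$.

**Lemma 3** *We have $\gamma\le D_i$ for every $i$. If $|Z|\le b/6$, then $G(Z)\le|Z|D$.*

**Proof:** For each $i$, choose $i'\neq i$ with $\Delta_{ii'}=\Delta_i$. Let $I$ be a set of $|Z|$ indices such that $i'\notin I$ for all $i\in I$. Serving each $P_i$ with $i\in I$ from $\mu_{i'}$ raises the cost by $\sum_{i\in I}D_i$. By the Voronoi property it lowers the error of no point, so adding $Z$ afterwards saves at least $G(Z)$. The result uses at most $b$ centers, and optimality gives

$$G(Z)\le\sum_{i\in I}D_i.$$

Taking $|Z|=1$ proves the first claim. For the second, consider the graph with edges $\{i,i'\}$. No subgraph has more edges than vertices, so the graph is 3-colorable. Hence at least $b/6$ of the indices with $D_i\le D$ form an independent set, from which we choose $I$. $\square$

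A *plan* for $P$ is a partition of $P$ into at most $k$ parts $U_j$, possibly empty, each with a center $z_j$. Its *error* is $\sum_j\sum_{x\in U_j}\|x-z_j\|^2$.

The *piece* $(i,j)$ is $P_i\cap U_j$. Let $w_{ij}$ be its size, $a_{ij}$ its centroid, and $w_{ij}/n_i$ its *share*. Terms for empty pieces are zero. Recentering all pieces saves

$$N=\sum_iN_i,\qquad N_i=\sum_jw_{ij}\|a_{ij}-z_j\|^2 .$$

Put $\epsilon=1/3200$, and call $i$ *quiet* if $N_i\le\epsilon\gamma$.

Now fix one child $P_l$, and define

$$h_j=\mathrm{dist}(z_j,\mathrm{conv}\,P_l),\qquad R_j=\|z_j-\mu_l\|,\qquad s_j=(h_j/R_j)^2\in[0,1],$$

with $s_j=0$ if $R_j=0$. Serving the piece $(l,j)$ from $\mu_l$ instead of $z_j$ raises the error by at most

$$u_j=w_{lj}\|a_{lj}-\mu_l\|^2.$$

If this piece is nonempty and $h_j>0$, then $\|a_{lj}-z_j\|\ge h_j$. The triangle inequality then gives $\|a_{lj}-\mu_l\|\le 2(R_j/h_j)\|a_{lj}-z_j\|$. So in all cases

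$$w_{lj}\|a_{lj}-z_j\|^2\ge s_ju_j/4. \tag{5}$$

Thus, when $s_j$ is large, the piece is either cheap to serve from $\mu_l$ or profitable to recenter. The next two lemmas bound the $s_j$ from below.

For $i\ne l$, call a nonempty piece $(i,j)$ *deep* if $a_{ij}$ is at distance at least $\Delta_{il}/4$ from the bisector of $\mu_i$ and $\mu_l$. Call it *good* if in addition $\|a_{ij}-z_j\|\le\Delta_i/8$. For a good piece, $z_j$ lies on the side of $\mu_i$, and

$$h_j\ge\Delta_{il}/8. \tag{6}$$

Call a good piece *far* if $\rho=\|z_j-\mu_i\|\ge\Delta_i/2$. In that case $\|a_{ij}-z_j\|\le\rho/4$ and $\|a_{ij}-\mu_i\|\ge3\rho/4$. By (1), serving a far piece from $z_j$ instead of $\mu_i$ saves at least

$$w_{ij}\|z_j-\mu_i\|^2/2. \tag{7}$$

**Lemma 4** *(a) If $i\ne l$ is quiet, the good pieces of $P_i$ have total share at least $1/50$.*

*(b) If $s_j<1/256$, the good pieces of $U_j$ have total share at most $512s_j$. Consequently, every good piece $(i,j)$ has share at most $512s_j$.*

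**Proof:** (a) Write $\Delta=\Delta_{il}$. Let $U$ be the union of the deep pieces of $P_i$, and let $q=|U|/n_i$. The distances of the points of $P_i$ from the bisector sum to $n_i\Delta/2$. The pieces that are not deep contribute at most $n_i\Delta/4$. Hence

$$n_i\Delta/4\le|U|\bigl(\Delta/2+\|\bar x(U)-\mu_i\|\bigr).$$

By (1) and Lemma 3,

$$|U|\|\bar x(U)-\mu_i\|^2\le G(\{\bar x(U)\})\le\gamma\le n_i\Delta^2.$$

So $1/4\le q/2+\sqrt q$, which forces $q>1/25$. The pieces with $\|a_{ij}-z_j\|>\Delta_i/8$ have total share at most $64N_i/D_i\le1/50$. Removing them proves (a).

(b) Suppose that $U_j$ has a good piece $(i,j)$. By (6), $\Delta_{il}\le8h_j<R_j/2$. Hence $\|z_j-\mu_i\|>R_j/2>\Delta_i$, and the piece is far. Summing (7) over the good pieces of $U_j$ gives $\sum w_{ij}\le8\gamma/R_j^2$. For each of them, Lemma 3 and (6) give $1/n_i\le64h_j^2/\gamma$. Multiplying these bounds proves the first claim. The last claim is trivial when $s_j\ge1/256$. $\square$

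**Lemma 5** *If $b\ge8$ and $N\le\epsilon b\gamma/8$, then $\sum_js_j\ge10^{-6}b$ for every choice of $l$.*

**Proof:** Put $s=\sum_js_j$ and $J=\{j:s_j\ge1/256\}$, so that $|J|\le256s$. We may assume $|J|\le b/6$, since otherwise we are done.

At least $b/2-b/8-1\ge b/4$ indices $i\ne l$ are quiet and have $D_i\ge D$. By Lemma 4(a), the good pieces of these children have total share at least $b/200$. We divide them into three classes.

- The pieces with $j\notin J$ have total share at most $512s$, by Lemma 4(b).
- The pieces with $j\in J$ that are not far have total share at most $|J|$. Indeed, the open balls of radius $\Delta_i/2$ around the $\mu_i$ are disjoint, so there is at most one such piece for each $j$.
- A far piece with $j\in J$ contributes at least $D/8$ times its share to $G(\{z_j:j\in J\})$, by (7). By Lemma 3, these pieces have total share at most $8|J|$.

Thus $b/200\le512s+9|J|\le2816s$. $\square$

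For small $b$, it may happen that only one piece is cheap to serve from $\mu_l$. Moving it there does not reduce the number of parts, so we record the progress by a small discount. Fix the absolute constants

$$b_0=10^8,\qquad A=200b_0^2,\qquad\theta=\frac1{10Ab_0},\qquad c=\frac{\theta^2}{b_0}.$$

A plan for $P$ may designate one part as its *anchor*, provided this part has center $\bar x(P)$ and at most $|P|/(200b)$ points. The *value* of a plan at price $\tau\ge0$ is its error, plus $\tau$ for each part, minus $\theta\tau$ if it has an anchor. The value is never less than the error.

**Lemma 6** *Let $0\le\tau\le\gamma(P)$, and give the children of $P$ prices $\tau_i\ge0$ with sum $\tau$. If a plan for $P$ has value $v$ at price $\tau$, then the children have plans whose values at their prices sum to at most $v-cb\tau$.*

**Proof:** Restrict the plan to each child, keeping all parts and centers and designating no anchor. The total value is $v+\theta\tau$ if the plan had an anchor, and $v$ otherwise. This settles the case $\tau=0$. For $\tau>0$ we improve the restricted plans.

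*Case $b\ge b_0$.* If $N>\epsilon b\tau/8$, recenter all pieces. The net saving is at least $(\epsilon b/8-\theta)\tau\ge cb\tau$.

Otherwise Lemma 5 applies. In each child $P_l$, merge the pieces with $u_j\le\tau_l/2$, if there are any, into one new part with center $\mu_l$. Recenter the other pieces. Each merged piece saves at least $\tau_l-u_j\ge\tau_l/2\ge s_j\tau_l/8$. Each recentered piece saves at least $s_j\tau_l/8$, by (5). The new part costs $\tau_l$, and the number of parts does not increase. Summing over $l$, the net saving is at least

$$(10^{-6}b/8-1-\theta)\tau\ge cb\tau.$$

*Case $b<b_0$.* It suffices to save $\theta^2\tau$. Recentering achieves this if $N\ge2\theta\tau$, or if there is no anchor and $N\ge\theta^2\tau$. Assume that neither holds. Then every index is quiet.

Choose $l$ with $\tau_l\ge\tau/b$, and choose $i\ne l$ maximizing $n_i\Delta_{il}$. Write $\Delta=\Delta_{il}$ and $\mu=\bar x(P)$. As $\mu$ is the weighted mean of the children's centroids,

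$$\|\mu-\mu_l\|\le bn_i\Delta/|P|\le b\Delta. \tag{8}$$

Suppose that there is an anchor and that its piece in $P_i$ is good. Then $\mu$ is on the side of $\mu_i$, so $\|\mu-\mu_l\|\ge\Delta/2$. By (8), $n_i\ge|P|/(2b)$, so this piece has share at most $1/100$.

In all cases, then, Lemma 4(a) shows that the good pieces of $P_i$ from non-anchor parts have total share at least $1/100$. By Lemma 4(b), their values $s_j$ sum to at least $1/51200$. By (5), one of these indices $j$ has

$$u_j\le204800N\le AN.$$

For this $j$, (6) gives $w_{lj}\Delta^2\le64w_{lj}h_j^2\le64N$. Using (8) and $\gamma\le n_l\Delta^2$, we obtain

$$w_{lj}\|a_{lj}-\mu\|^2\le2u_j+128b^2N\le AN,\qquad w_{lj}\le\frac{64N}{\gamma}\,n_l\le\frac{n_l}{200b}.$$

If the plan had an anchor, merge the piece $(l,j)$ into the anchor's piece in $P_l$, whose center is $\mu$. This removes one part, so the total value is at most

$$v+\theta\tau+2A\theta\tau-\tau/b\le v-\theta^2\tau .$$

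If the plan had no anchor, give the piece $(l,j)$ the center $\mu_l$ and make it the anchor of $P_l$. The total value is at most

$$v+A\theta^2\tau-\theta\tau/b\le v-\theta^2\tau.\qquad\square$$

It remains to choose prices that fit the capacities throughout the tree. We obtain them from a flow.

**Theorem 3** *Let $2\le b\le k$. For every multiset $S$ in any dimension, every $b$-splitting tree has a level of depth $O(k/b)$ whose cost is at most $\mathrm{OPT}_k(S)$. The hidden constant is absolute.*

**Proof:** Let $L_t$ be the cost of level $t$, which is nonincreasing in $t$. Write $\mathrm{OPT}=\mathrm{OPT}_k(S)$, and put

$$H=\lceil2k/(cb)\rceil,\qquad X=L_{H+1}-\mathrm{OPT}.$$

We may assume $X>0$.

Let $F$ be a tree clustering whose nodes have depth at most $H$. The children of these nodes have total cost at least $L_{H+1}$. Applying (4) to each node of $F$, with $Z$ the optimum $k$ centers of $S$, gives

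$$\sum_{P\in F}\gamma(P)\ge X/k. \tag{9}$$

Define $\phi(P)=\gamma(P)$ at depth $H$, and $\phi(P)=\min\{\gamma(P),\sum_i\phi(P_i)\}$ at smaller depths. Then $\phi(S)$ is the left side of (9) for some $F$, so $\phi(S)\ge X/k$. Give the root the price $X/k$. Working downwards, divide each price among the children so that no node $P$ receives more than $\phi(P)\le\gamma(P)$. The prices on each level up to $H$ sum to $X/k$.

The optimum $k$-clustering is a plan for $S$ of value at most $\mathrm{OPT}+X$. Apply Lemma 6 on levels $0,\dots,H-1$. We obtain plans on level $H$ with total error at most

$$\mathrm{OPT}+X-cbHX/k\le\mathrm{OPT}-X.$$

These plans restrict to every deeper level with the same total error. By Lemma 2, for $t\ge H$,

$$L_t-L_{t+1}\ge\frac{b-1}{k}\,(L_t-\mathrm{OPT}+X).$$

As long as $L_t>\mathrm{OPT}$, each level therefore removes at least $(b-1)X/k$. Since $L_{H+1}=\mathrm{OPT}+X$, level $H+1+\lceil k/(b-1)\rceil$ has cost at most $\mathrm{OPT}$. $\square$

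The greedy order need not proceed level by level, but this loses only a constant factor in the number of clusters.

**Lemma 7** *The greedy order reaches cost at most $L_t$ with at most $3b^t$ clusters.*

**Proof:** Let $\mathcal X$ be the set of nodes of positive cost and depth less than $t$, and let $m=|\mathcal X|\le(b^t-1)/(b-1)$. Splitting the nodes of $\mathcal X$ gives cost $L_t$. Let $\mathcal Y$ be the first $3m$ nodes split by the greedy order. They produce at most $1+3m(b-1)\le3b^t$ clusters. We may assume that $m\ge1$ and that the cost has not reached zero earlier.

Let $\beta$ be the least gain in $\mathcal Y$. When that split was chosen, all current clusters had gain at most $\beta$. The nodes of $\mathcal X$ not yet split at that time form subtrees rooted at current clusters. Splitting a subtree with $m'$ nodes divides its root into at most $2(b-1)m'$ parts. By Lemma 2, its gains sum to at most $2m'\beta$.

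So the gains in $\mathcal X\setminus\mathcal Y$ sum to at most $2m\beta$. The set $\mathcal Y\setminus\mathcal X$ has at least $2m$ nodes, each of gain at least $\beta$. Hence $\mathcal Y$ gains at least as much as $\mathcal X$. $\square$

**Theorem 4** *For $d\ge2$, $2\le b\le k$ and $C\ge1$,*

$$b^{k/(16bC)}\le K_d(b,k,C)\le b^{O(k/b)},$$

*where the hidden constant is absolute. The lower bound holds for every order of splitting.*

**Proof:** The upper bound follows from Theorem 3 and Lemma 7. For the lower bound, put $T=\lfloor k/(8bC)\rfloor$. If $T\ge1$, Theorem 2 shows that more than $kb^T/2\ge b^{k/(16bC)}$ clusters are needed. If $T=0$, the claimed bound is less than $b\le k$, and any $k$ distinct points need $k$ clusters. $\square$

## 4 Concluding remarks

The loss in the top-down approach of [5] persists when its splitting step is made exact. For $b=2$, Theorem 2 with $T=O(\log k)$ shows that any polynomial number of clusters can still leave a ratio of $\Omega(k/\log k)$ in the plane. Since good hierarchies always exist [8], the loss comes from choosing each split for its immediate gain. The splits in the planar example are axis-parallel, so it also applies to quantizers that choose the axis-parallel cut of largest gain.

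The planar example has multiplicities exponential in its number of distinct points. It rules out guarantees stated in terms of $k$ and $d$ alone, and we claim no exponential lower bound for inputs of polynomial size in fixed dimension. The constant in Theorem 3 is very large, and we have not tried to reduce it. It would be interesting to find its true value for $b=2$, and to learn which approximate splitting rules satisfy the same theorem.
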